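\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{algo}[thm]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\XGCWA}{\texorpdfstring{\textup{GCWA}$^*$}{GCWA*}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\const}{\operatorname{const}}
\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\Const}{\mathit{Const}}
\newcommand{\Nulls}{\mathit{Null}}
\newcommand{\core}{\operatorname{Core}}
\newcommand{\cansol}{\operatorname{CanSol}}
\newcommand{\cert}{\mathit{cert}_{\mathrm{GCWA}^*}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title[Universal Queries and Packed st-tgds]
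  {Answering Universal Queries under the \XGCWA-Semantics
   for Packed st-tgds: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  The \XGCWA-semantics is a closed world semantics for queries in relational
  data exchange. For schema mappings given by source-to-target tuple generating
  dependencies (st-tgds), it returns the tuples that are answers in every finite
  nonempty union of ground minimal solutions. Hernich proved in 2011 that, for a
  fixed set of \emph{packed} st-tgds and a fixed \emph{universal} query, these
  tuples can be computed in polynomial time from the core of the universal
  solutions.

  We give a short, self-contained proof of this theorem. Its main step is a
  criterion for a core with packed atom blocks to have a homomorphism to a ground
  instance, which is proved by counting nulls. The resulting algorithm computes
  polynomially many minimal solutions by greedy deletion and evaluates the query
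  on unions of boundedly many of them.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

In relational data exchange \cite{FKMP}, a \emph{schema mapping} $M$ describes
how a source database $S$ is to be represented over a target schema. Many target
databases, called \emph{solutions}, usually fit this description, so one has to
decide which of them count when a query is answered. Using all of them works well
for monotonic queries, but it gives unintended answers in the presence of
negation. This led Libkin \cite{Libkin} to introduce closed world semantics for
data exchange; see \cite{HernichSurvey} for a survey. Starting from Minker's
generalized closed world assumption \cite{Minker}, Hernich \cite{Hernich}
developed the \emph{\XGCWA-semantics}. If $M$ is given by source-to-target tuple
generating dependencies (st-tgds), the solutions that count under this semantics
are the unions of inclusion-minimal solutions without nulls.

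The main theorem of \cite{Hernich} concerns \emph{packed} st-tgds, in which any
two distinct atoms of the head share an existentially quantified variable. It
says that for a fixed set of packed st-tgds and a fixed universal query, the
\XGCWA-answers can be computed in polynomial time from the core $T$ of the
universal solutions alone. A small example shows where the difficulty lies.

\begin{exa}
  \label{exa:triangle}
  Let $M$ be given by the packed st-tgd
  \[
    \forall x \forall y\, \bigl(R(x,y) \to \exists z\, (E(x,z) \land E(y,z))\bigr),
  \]
  and let $S = \set{R(a,b),R(b,c),R(a,c)}$. The core is
  \[
    T = \set{E(a,\bot_1),E(b,\bot_1),\ E(b,\bot_2),E(c,\bot_2),\
             E(a,\bot_3),E(c,\bot_3)}.
  \]
  The query $\forall z\, \lnot(E(a,z) \land E(b,z) \land E(c,z))$ holds in $T$,
  but fails in the minimal solution $\set{E(a,d),E(b,d),E(c,d)}$. So it is not
  enough to evaluate the query on $T$; we have to substitute constants for the
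  nulls. In general there are exponentially many essentially different
  substitutions, and not all of them yield minimal solutions. Here, for instance,
  sending $\bot_1,\bot_2$ to $d$ and $\bot_3$ to $e \neq d$ makes the last two
  atoms redundant.
\end{exa}

The only earlier proof we know of is Hernich's \cite[Section~6.3]{Hernich}. It
represents minimal solutions by instances with nulls, and constructs a polynomial
number of such representatives by minimizing one block of $T$ at a time and
retracting to a core. A long argument shows that these representatives account
for every atom of every minimal solution, up to isomorphism. The query is then
put into a normal form, and the representatives that witness its positive atoms
are tested for compatibility and glued together.

This article proves the same theorem without these constructions. Let $A$ be an
atom of a minimal solution $I$ without nulls. Then $T$ has no homomorphism to
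$J = I \setminus \set{A}$. We show that a single block $B$ of $T$ is to blame, in
a strong sense: $B$ has no homomorphism even to $J \cup (T \setminus B)$
(Lemma~\ref{lem:descent}). Hence, if we instantiate $B$ as in $I$ and leave the
rest of $T$ alone, \emph{every} solution inside the resulting instance contains
$A$. We therefore need no description of the minimal ones, and any one found by
greedy deletion will do. Moreover, we instantiate blocks with constants from one
common pool, so witnesses are combined by ordinary union.

Several ideas come from earlier work. The plan of witnessing each atom by one
block and combining boundedly many witnesses is Hernich's. So is the idea of
iterating mappings defined on the blocks, with packedness and the core property
excluding cycles \cite[Section~6.3.2]{Hernich}. The simplification comes from
applying this idea to homomorphisms into $J \cup (T \setminus B)$ for a fixed $J$
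without nulls, where it reduces to a count of nulls. Small counterexamples over a
pool of fresh constants also appear in his co-NP upper bound
\cite[Section~6.3.4]{Hernich}. Testing for homomorphisms block by block is due to
Fagin, Kolaitis, and Popa \cite{FKP}. An atom whose removal destroys all
homomorphisms from $T$ is a \emph{critical tuple} in the sense of Miklau and
Suciu \cite{MS} (see also \cite{KS}), with $T$ read as a conjunctive query. Onet
\cite{Onet} obtained tractability of universal queries without packedness, but
under a different semantics.

Section~\ref{sec:basics} collects the definitions. Section~\ref{sec:complexity}
states and proves the theorem, without using any result of \cite{Hernich}.

\section{Preliminaries}
\label{sec:basics}

Our definitions agree with those of \cite{Hernich}, restricted to st-tgds and
universal queries.

\subsection{Databases}

The set $\Dom$ of \emph{values} is the disjoint union of an infinite set $\Const$
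of \emph{constants} and an infinite set $\Nulls$ of \emph{nulls}. An
\emph{instance} $I$ over a finite relational schema is a finite set of
\emph{atoms} $R(\bar t)$, with $R$ in the schema and $\bar t$ a tuple of values.
We write $\dom(I)$ and $\const(I)$ for the sets of values and of constants in
$I$. Atoms and instances without nulls are \emph{ground}. Mappings on values are
applied entrywise to tuples, atoms, and instances.

A \emph{homomorphism} from $I$ to $J$ is a mapping $h$ on $\dom(I)$ that fixes
every constant of $I$ and satisfies $h(I) \subseteq J$. We write $I \to J$ if
there is one. An instance is a \emph{core} if it has no homomorphism to a proper
subset of itself. Every instance $I$ contains a core $K$ with $I \to K$. It is
unique up to renaming nulls \cite{HN,FKP}, and is called the \emph{core of $I$}.

Call two atoms of $I$ adjacent if they share a null. The connected components of
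this graph are the \emph{atom blocks} of $I$ \cite{GN}, or \emph{blocks} for
short. In particular, each ground atom is a block of its own. A block is
\emph{packed} if any two distinct atoms in it share a null. Different blocks have
no null in common, so homomorphisms chosen separately for the blocks always
combine into one mapping. Thus $I \to J$ holds if and only if $B \to J$ holds for
every block $B$ of $I$.

\subsection{Queries}

A \emph{universal query} has the form
$q(\bar x) = \forall \bar y\, \phi(\bar x,\bar y)$, where $\phi$ is a
quantifier-free formula that may use equality and constants. Let $\dom(q)$ be the
set of its constants. Queries are evaluated over the active domain, with nulls
treated as ordinary values. That is, $q(I)$ consists of the tuples $\bar t$ over
$\dom(I) \cup \dom(q)$ such that $\phi(\bar t,\bar u)$ is true in $I$ for all
tuples $\bar u$ over $\dom(I) \cup \dom(q)$.

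\subsection{Data Exchange}

We consider \emph{schema mappings} $M = (\sigma,\tau,\Sigma)$, where $\sigma$ and
$\tau$ are disjoint schemas and $\Sigma$ is a finite set of \emph{st-tgds}
\[
  \forall \bar x \forall \bar y\,
  \bigl(\chi(\bar x,\bar y) \to \exists \bar z\, \psi(\bar x,\bar z)\bigr).
\]
Here $\chi$ and $\psi$ are conjunctions of relational atoms over $\sigma$ and
$\tau$, respectively, with the displayed free variables. The st-tgd is
\emph{packed} if any two distinct atoms of $\psi$ share a variable of $\bar z$.
A \emph{source instance} is a ground instance $S$ over $\sigma$. A
\emph{solution} for $S$ under $M$ is an instance $I$ over $\tau$ with
$S \cup I \models \Sigma$. It is \emph{minimal} if no proper subset of it is a
solution. Adding atoms to a solution always yields a solution.

A \emph{trigger} consists of an st-tgd in $\Sigma$ and tuples $\bar a,\bar b$
with $S \models \chi(\bar a,\bar b)$. The \emph{canonical universal solution}
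$\cansol(M,S)$ consists of the atoms of $\psi(\bar a,\bar\bot)$ for all triggers,
where $\bar\bot$ is a tuple of distinct nulls used by that trigger only. Its core
is the \emph{core of the universal solutions}, $\core(M,S)$ \cite{FKP}.

\subsection{The \XGCWA-Answers}

A \emph{\XGCWA-solution} for $S$ under $M$ is the union of a finite nonempty set
of ground minimal solutions.%
\footnote{The definition for arbitrary constraints in \cite[Section~5]{Hernich}
  also uses minimal extensions of those unions that fail to be solutions. For
  st-tgds every such union is a solution, so the two definitions coincide.}
The set of \emph{\XGCWA-answers} to $q$ is
\[
  \cert(q,M,S) := \bigcap\,
  \set{q(U) \mid U \text{ is a \XGCWA-solution for $S$ under $M$}}.
\]
Replacing the nulls of $\cansol(M,S)$ by constants gives a ground solution, which
contains a minimal one. So \XGCWA-solutions exist, and all \XGCWA-answers are
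tuples of constants.

\section{Data Complexity of Universal Queries}
\label{sec:complexity}

We prove the following result, which is Theorem~6.6 of \cite{Hernich}.

\begin{thm}
  \label{thm:main}
  Fix a schema mapping $M = (\sigma,\tau,\Sigma)$ given by packed st-tgds and a
  universal query $q$ over $\tau$. There is a polynomial time algorithm that, for
  every source instance $S$, computes $\cert(q,M,S)$ from the input $\core(M,S)$.
\end{thm}

Throughout the section, $M$ and
$q(\bar x) = \forall \bar y\, \phi(\bar x,\bar y)$ are as in the theorem, $S$ is
a source instance, and ``solution'' means solution for $S$ under $M$. Let $m$
bound the number of existentially quantified variables in each st-tgd of
$\Sigma$, and put
\[
  T := \core(M,S), \qquad C := \const(T) \cup \dom(q).
\]
A \emph{renaming} is a permutation of $\Dom$ that fixes every element of $C$. It
may exchange nulls with constants.

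\subsection{Solutions and the Core}

We begin with three routine facts.

\begin{prop}
  \label{prop:basics}\leavevmode
  \begin{enumerate}[\upshape(1)]
  \item An instance $I$ over $\tau$ is a solution if and only if $T \to I$.
  \item Every block of $T$ is packed and has at most $m$ nulls.
  \item Every renaming $\pi$ maps solutions to solutions and minimal solutions to
    minimal solutions, and $q(\pi(I)) = \pi(q(I))$ for all instances $I$ over
    $\tau$.
  \end{enumerate}
\end{prop}

\begin{proof}
  \emph{Ad (1):} A homomorphism from $\cansol(M,S)$ to $I$ is the same as a
  choice, for every trigger, of witnesses for $\bar z$ in $I$. So $I$ is a
  solution if and only if $\cansol(M,S) \to I$. Now use
  $T \to \cansol(M,S) \to T$.

  \emph{Ad (2):} We may assume $T \subseteq \cansol(M,S)$. Triggers do not share
  nulls, so each block lies within a single $\psi(\bar a,\bar\bot)$. This set has
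  at most $m$ nulls, and any two distinct atoms in it share a null because the
  st-tgd is packed.

  \emph{Ad (3):} Both $\pi$ and $\pi^{-1}$ fix the constants of $T$, so $T \to I$
  is equivalent to $T \to \pi(I)$. They also preserve proper inclusion. The last
  claim holds since $\pi$ is a bijection that fixes the constants of $q$.
\end{proof}

By (1), every solution contains all constants and all ground atoms of $T$. Also,
$T$ is itself a minimal solution, because it is a core.

\subsection{Forcing Atoms into Minimal Solutions}

The next lemma is the only step that needs packed blocks.

\begin{lem}
  \label{lem:descent}
  Let $K$ be a core whose blocks are packed, and let $J$ be a ground instance.
  If $B \to J \cup (K \setminus B)$ for every block $B$ of $K$, then $K \to J$.
\end{lem}

\begin{proof}
  Combine the given homomorphisms into one mapping $g$ that fixes all constants.
  Then $g(B) \subseteq J \cup (K \setminus B)$ for every block $B$, and $g$ fixes
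  every atom of $J$. We claim that for every $A \in K$,
  \begin{equation}
    \label{eq:descent}
    g(A) \in J, \quad \text{or} \quad
    \text{$g(A)$ is an atom of $K$ with fewer nulls than $A$}.
  \end{equation}

  Let $B$ be the block of $A$. If $g(B) \subseteq K \setminus B$, then applying
  $g$ to the nulls of $B$ alone gives $K \to K \setminus B$, which is impossible
  for a core. Hence $g(A') \in J$ for some $A' \in B$. Now suppose
  $g(A) \notin J$. Then $g(A) \in K$ and $A \neq A'$. As $B$ is packed, $A$ and
  $A'$ share a null, and $g$ sends this null to a constant because $g(A')$ is
  ground. This proves \eqref{eq:descent}.

  If $r$ bounds the number of nulls in an atom of $K$, then \eqref{eq:descent}
  yields $g^{r+1}(K) \subseteq J$.
\end{proof}

\begin{defi}[block valuation, forcing]
  A \emph{block valuation} is a mapping $v\colon \Dom \to \Dom$ that sends the
  nulls of one block of $T$ to constants and fixes all other values. It is
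  \emph{over} a set $P$ if these constants lie in $P$. It \emph{forces} an atom
  $A$ if every solution contained in $v(T)$ contains $A$.
\end{defi}

Note that $v(T)$ is a solution, by Proposition~\ref{prop:basics}(1).

\begin{lem}
  \label{lem:force}
  Every atom $A$ of a \XGCWA-solution $U$ is forced by some block valuation $v$
  with $v(T) \subseteq U \cup T$.
\end{lem}

\begin{proof}
  Choose a ground minimal solution $I$ with $A \in I \subseteq U$, and let
  $J := I \setminus \set{A}$. Then $T \to I$ and $T \not\to J$. By
  Proposition~\ref{prop:basics}(2) and Lemma~\ref{lem:descent}, $T$ has a block
  $B$ with
  \[
    B \not\to J \cup (T \setminus B).
  \]
  Let $v$ be the block valuation that agrees on the nulls of $B$ with some
  homomorphism from $T$ to $I$. Then
  $v(T) \subseteq I \cup (T \setminus B) \subseteq U \cup T$. A subset of $v(T)$
  that omits $A$ is contained in $J \cup (T \setminus B)$. It therefore admits no
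  homomorphism from $B$, let alone from $T$, and is not a solution.
\end{proof}

Lemma~\ref{lem:descent} is false without packedness. The following example, which
is not needed for the proof, is modeled on one in \cite[Section~6.3.2]{Hernich}.

\begin{exa}
  \label{exa:unpacked}
  Let $J = \set{F_1(c),F_2(c)}$ and $K = B_1 \cup B_2$, where
  \[
    B_i = \set{E(\bot_i,c),\ E(\bot_i,\bot_i'),\ F_i(\bot_i')}.
  \]
  A homomorphism from $K$ to itself fixes each $\bot_i'$ and hence each $\bot_i$,
  so $K$ is a core. Sending $\bot_i$ to $\bot_{3-i}$ and $\bot_i'$ to $c$ shows
  that $B_i \to J \cup B_{3-i}$. But $K \not\to J$, since $J$ has no $E$-atom.
\end{exa}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $s$ be the number of relational atoms in $\phi$ plus the length of $\bar y$.
Like $m$, this number does not depend on the input.

\begin{algo}
  \label{alg:main}
  On input $T$:
  \begin{enumerate}[(1)]
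  \item Let $P$ consist of $C$ and $sm$ further constants.
  \item For every block valuation $v$ over $P$, compute some minimal solution
    $I_v \subseteq v(T)$.
  \item Form all \emph{test instances}
    $V = T \cup I_{v_1} \cup \dots \cup I_{v_j}$, where $0 \leq j \leq s$ and
    $v_1,\dots,v_j$ are block valuations over $P$.
  \item Output the tuples of constants that belong to $q(V)$ for every test
    instance $V$.
  \end{enumerate}
\end{algo}

Theorem~\ref{thm:main} follows from:

\begin{lem}
  Algorithm~\ref{alg:main} can be carried out in polynomial time, and its output
  is $\cert(q,M,S)$.
\end{lem}

\begin{proof}
  \emph{Running time.}
  By Proposition~\ref{prop:basics}(1) and (2), we can decide in polynomial time,
  from $T$ alone, whether an instance $I$ is a solution: for each block of $T$,
  try all mappings of its at most $m$ nulls to $\dom(I)$. To compute $I_v$, start
  with $v(T)$ and delete single atoms for as long as this leaves a solution. The
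  result is minimal, since supersets of solutions are solutions. There are at
  most $|T| \cdot (|P|+1)^m$ block valuations over $P$. So there are polynomially
  many test instances, each with at most $(s+1)|T|$ atoms, and the fixed query
  $q$ can be evaluated on all of them in polynomial time.

  \medskip\noindent
  \emph{Every \XGCWA-answer is output.}
  Let $\bar t \in \cert(q,M,S)$, and let $V$ be a test instance. Let $\pi$ be a
  renaming that exchanges the nulls of $V$ with constants not occurring in $C$,
  $V$, or $\bar t$, and fixes all other values. Since $V$ is a union of minimal
  solutions, $\pi(V)$ is a \XGCWA-solution by Proposition~\ref{prop:basics}(3).
  Hence $\pi(\bar t) = \bar t \in q(\pi(V)) = \pi(q(V))$, and so
  $\bar t \in q(V)$.

  \medskip\noindent
  \emph{Every output tuple is a \XGCWA-answer.}
  Let $\bar t$ be output. As $T$ is a test instance, $\bar t$ is a tuple over
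  $C$. Suppose that $\bar t \notin q(U)$ for some \XGCWA-solution $U$. Since
  $C \subseteq \dom(U) \cup \dom(q)$, there is a tuple $\bar u$ over
  $\dom(U) \cup \dom(q)$ such that $\phi(\bar t,\bar u)$ is false in $U$. Let
  $W \subseteq U$ consist of
  \begin{itemize}
  \item the atoms of $U$ that occur in $\phi(\bar t,\bar u)$, and
  \item for each entry of $\bar u$ outside $\dom(q)$, one atom of $U$ containing
    that entry.
  \end{itemize}
  Then $|W| \leq s$. For each $A \in W$, Lemma~\ref{lem:force} provides a block
  valuation $v_A$ that forces $A$ and satisfies $v_A(T) \subseteq U \cup T$.

  We may assume that all $v_A$ are over $P$. Indeed, together they assign at most
  $sm$ constants to nulls, so some renaming $\pi$ that fixes all nulls moves
  these constants into $P$. Replace $U$, $\bar u$, $W$, and the assigned
  constants by their images under $\pi$. Since $\pi$ fixes $T$ and $\bar t$,
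  Proposition~\ref{prop:basics}(3) shows that all the properties above are
  preserved.

  Now $V := T \cup \bigcup_{A \in W} I_{v_A}$ is a test instance. We have
  $A \in I_{v_A} \subseteq v_A(T)$ for each $A \in W$, and therefore
  \[
    W \,\subseteq\, V \,\subseteq\, U \cup T.
  \]
  Consider a relational atom of $\phi(\bar t,\bar u)$; it is ground. If it
  belongs to $U$, it belongs to $W$ and hence to $V$. If it belongs to $V$, it
  belongs to $U$, because $U$ contains all ground atoms of $T$. Equalities do not
  depend on the instance, so $\phi(\bar t,\bar u)$ is false in $V$ as well.
  Finally, $W \subseteq V$ ensures that $\bar u$ is a tuple over
  $\dom(V) \cup \dom(q)$. Thus $\bar t \notin q(V)$, contradicting the fact that
  $\bar t$ is output.
\end{proof}

\section{Conclusion}

We have reproved Hernich's theorem that, for fixed packed st-tgds and a fixed
universal query, the \XGCWA-answers are computable from the core in polynomial
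time. The proof rests on one structural fact: every atom of a \XGCWA-solution $U$
can be forced by mapping a single block of the core into $U$.

Hernich expects the theorem to hold for arbitrary st-tgds
\cite[Section~7]{Hernich}. We do not settle this question. Packedness enters our
argument only through Lemma~\ref{lem:descent}, but Example~\ref{exa:unpacked}
shows that this lemma does not extend to cores with arbitrary blocks.

\begin{thebibliography}{99}

\bibitem{FKMP}
R.~Fagin, P.~G. Kolaitis, R.~J. Miller, and L.~Popa.
Data exchange: Semantics and query answering.
\emph{Theoretical Computer Science}, 336(1):89--124, 2005.

\bibitem{FKP}
R.~Fagin, P.~G. Kolaitis, and L.~Popa.
Data exchange: Getting to the core.
\emph{ACM Transactions on Database Systems}, 30(1):174--210, 2005.

\bibitem{GN}
G.~Gottlob and A.~Nash.
Efficient core computation in data exchange.
\emph{Journal of the ACM}, 55(2), 2008.

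\bibitem{HN}
P.~Hell and J.~Ne\v{s}et\v{r}il.
The core of a graph.
\emph{Discrete Mathematics}, 109:117--126, 1992.

\bibitem{Hernich}
A.~Hernich.
Answering non-monotonic queries in relational data exchange.
\emph{Logical Methods in Computer Science}, 7(3:09):1--55, 2011.
arXiv:1107.1456. Preliminary version in ICDT 2010.

\bibitem{HernichSurvey}
A.~Hernich.
Semantics for non-monotone queries in data exchange and data integration.
In \emph{Data Exchange, Integration, and Streams}, volume~5 of
\emph{Dagstuhl Follow-Ups}, pages 161--184, 2013.

\bibitem{KS}
E.~V. Kostylev and D.~Suciu.
A note on the hardness of the critical tuple problem.
arXiv:1804.00443, 2018.

\bibitem{Libkin}
L.~Libkin.
Data exchange and incomplete information.
In \emph{Proceedings of PODS}, pages 60--69, 2006.

\bibitem{MS}
G.~Miklau and D.~Suciu.
A formal analysis of information disclosure in data exchange.
\emph{Journal of Computer and System Sciences}, 73(3):507--534, 2007.

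\bibitem{Minker}
J.~Minker.
On indefinite databases and the closed world assumption.
In \emph{Proceedings of CADE}, pages 292--308, 1982.

\bibitem{Onet}
A.~Onet.
Inference-based semantics in data exchange.
arXiv:1605.02210, 2016.

\end{thebibliography}

\end{document}
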